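\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{mathrsfs}
\usepackage{fullpage}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{cor}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thrm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Free Jacobi bridge: heat kernel of large Grassmannians and a Douglas--Kazakov transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We study Brownian motion on the Grassmannian of $p$-planes in $\mathbb C^N$ when $p/N$ tends to a limit in $(0,1/2]$. We prove a full large deviation principle, at speed of order $N^2$, for the path of its principal angles. We deduce a variational formula for the exponential order of the heat kernel between any two points whose angle distribution converges. The Brownian bridge between such points converges in noncommutative distribution to a process of projections, the free Jacobi bridge. When the endpoints coincide and the limiting rank is less than $1/2$, we compute the angle distributions by deforming the flow of the free Jacobi process. In this case the free energy has exactly one phase transition, of third order, at a time given by elliptic integrals. From that time on it does not depend on the rank, and the limiting angle distribution at the midpoint of the loop reaches $\pi/2$.
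\end{abstract}
\maketitle

\section{Reminder and motivation}
Let $P$ be a projection in a tracial von Neumann algebra $(\mathscr A,\tau)$, and let $(Y_t)$ be a free unitary Brownian motion which is free from $P$. The free Jacobi process $PY_tPY_t^*P$ (\cite{Dem08}) records the angles between $P$ and its rotated copy. Demni and Hmidi (\cite{DHm}) reduced its study to a flow, whose essential part is the map
\begin{equation}\label{Flow}
\phi_{\kappa,t}(a)=\frac{a^2}{a^2-\kappa^2}\,\frac{4\xi}{(1+\xi)^2},\qquad \xi=\frac{a-1}{a+1}e^{ta},\qquad \kappa=|2\tau(P)-1|.
\end{equation}
Demni inverted this map near $a=1$ by Lagrange's formula in \cite{Dem15}, which is our starting point. The moments and the spectral distribution were later described in \cite{DHa} and \cite{Ham}.

These results concern the typical position of a Brownian motion on a Grassmannian of large dimension. They do not give the size of the heat kernel between two prescribed points, nor the route followed between them. In flat spaces of matrices, both questions have been answered. Matytsin's formula (\cite{Mat}) was proved by Guionnet and Zeitouni (\cite{GZ}), the Hermitian bridge was studied in \cite{Gui}, and rectangular matrices were treated in \cite{GH}. For unitary Brownian motion and for the liberation process, large deviation upper bounds appear in \cite{CG} and \cite{Ued}. The Brownian loop in the unitary group is well understood. Its third order transition was found by Douglas and Kazakov (\cite{DK}, see \cite{LM}, \cite{LW} for proofs), and its limit was constructed by Dahlqvist and Norris (\cite{DN}). Loops of non-intersecting paths between two walls, which correspond here to $\kappa=0$, are analyzed in \cite{LW2}.

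In this paper we answer both questions for the Grassmannian of $p$-planes in $\mathbb C^N$, when $p/N$ tends to a limit in $(0,1/2]$. Theorem \ref{LDP} is a large deviation principle, with matching bounds, for the principal angles with a fixed subspace whose relative dimension converges and lies between $p/N$ and $1-p/N$. The initial angle distribution is only assumed to converge. Theorem \ref{Heat} gives the limit of $N^{-2}\log h_t(Q,P)$, where $h_t$ is the heat kernel relative to the invariant probability, whenever the angle distribution of $(Q,P)$ converges. Under the same assumption, Theorem \ref{Bridge} shows that all mixed moments of the bridge from $Q$ to $P$ converge to constants.

For loops, that is for one projection, and for $\kappa=1-2\lim p/N\in(0,1)$, the solution is explicit. Let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $k$, and define $k$ and $t_\kappa$ by
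\begin{equation}\label{Crit}
\kappa=\frac{2k}{2\mathbf E-(1-k^2)\mathbf K},\qquad t_\kappa=\frac{4k\mathbf K}{\kappa}.
\end{equation}
The free energy $\lim N^{-2}\log h_t(Q,Q)$ is analytic in $t$ except at $t_\kappa$, where its third derivative jumps. For $t\ge t_\kappa$ it takes the same value as for $\kappa=0$ (Theorem \ref{Trans}). The angle distributions along the loop are obtained by changing the function $\xi$ in \eqref{Flow} (Theorem \ref{Mom}), and the one at the midpoint reaches $\pi/2$ exactly when $t\ge t_\kappa$ (Corollary \ref{Mid}).

The proof of the large deviation principle differs from those of \cite{GZ} and \cite{GH}. The drift of the ordered angles is minus the gradient of a convex function. Hence a controlled process stays close to the noiseless one with the same control, however singular the configuration is, and no regularity of densities is required. Convexity of this kind was exploited for laws of large numbers and gradient flows in \cite{CL} and \cite{CFP}. We combine it with the stability of convex flows (\cite{Att}) and the weak convergence method (\cite{BD}). To pass from angles to mixed moments we follow the strategy of \cite{DN}, with equations of Makeenko--Migdal type (\cite{MM}) which hold for arbitrary endpoints.

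Section 2 sets up the convex flow, and Section 3 deals with large deviations and the heat kernel. The bridge is constructed in Section 4 and the loop is solved in Section 5. The last section lists some remaining questions.

\section{From the Grassmannian to a convex flow}
\subsection{The angles}
Throughout, $p,d,d'$ are nonnegative integers depending on $N$ such that
\begin{equation*}
N=2p+d+d',\qquad p/N\to\lambda>0,\qquad d/N\to\kappa,\qquad d'/N\to\kappa',
\end{equation*}
and we put $\beta:=2Np$. Let $\Gr$ be the manifold of orthogonal projections of rank $p$ in $\mathbb C^N$. Its Brownian motion is $P_s=U_sP_0U_s^*$, where $dU=i\,dH\,U-\frac12U\,ds$, $U_0=1$, and $H$ is a Hermitian Brownian motion with $\mathbb E|H_{ab}(s)|^2=s/N$. The corresponding metric puts two projections with principal angles $\theta_i$ at distance $(2N\sum\theta_i^2)^{1/2}$.

Fix a projection $Q$ of rank $p+d'$. The angles of $P\in\Gr$ are the numbers $0\le\theta_1\le\dots\le\theta_p\le\pi/2$ such that the $\cos^2\theta_i$ are the eigenvalues of $PQP$ on the range of $P$. Under the invariant probability, their law $\nu_N$ has a density proportional to
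\begin{equation*}
w(\theta)=\prod_{i<j}\sin^2(\theta_j-\theta_i)\sin^2(\theta_j+\theta_i)\prod_i\sin^{2d+1}\theta_i\,\cos^{2d'+1}\theta_i .
\end{equation*}
The angles $\theta(s)$ of $P_s$ form a continuous Markov process. For $s>0$ it stays in the open alcove $\{0<\theta_1<\dots<\theta_p<\pi/2\}$ and solves
\begin{equation}\label{SDE}
d\theta_i=\frac1{4N}\partial_i\log w(\theta)\,ds+\frac{dB_i}{\sqrt{2N}},
\end{equation}
where $B$ is a standard Brownian motion in $\mathbb R^p$ (\cite{Dou}, \cite{Dem10}).

Identify $\theta\in\mathbb R^p$ with the function equal to $\theta_i$ on $((i-1)/p,i/p]$. These functions form a subspace $\mathcal H_N$ of $\mathcal H:=L^2(0,1)$, with orthogonal projection $\Pi_N$. The alcove lies in the compact convex set
\begin{equation*}
\mathcal C:=\{X\in\mathcal H:\ X \text{ is nondecreasing},\ 0\le X\le\pi/2\}.
\end{equation*}
Its elements are the quantile functions of the probability measures on $[0,\pi/2]$, and convergence in $\mathcal C$ is weak convergence of these measures. Norms and gradients are taken for the inner product of $\mathcal H$.

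\subsection{The energy and its slope}
Set $W_N:=-(2\beta)^{-1}\log w$ on the open alcove and $W_N:=+\infty$ elsewhere. This function is nonnegative, convex and lower semicontinuous, and the drift in \eqref{SDE} is $-\nabla W_N$. For $X\in\mathcal C$, with almost everywhere derivative $X'$, define
\begin{align*}
W(X)&:=-\frac\lambda4\iint\log|\cos^2X(x)-\cos^2X(y)|\,dx\,dy-\frac\kappa2\int\log\sin X-\frac{\kappa'}2\int\log\cos X,\\
\Phi(X)&:=\int_0^1\left[\frac{\pi^2\lambda^2}{12X'(x)^2}+\frac{\kappa^2}{4\sin^2X(x)}+\frac{\kappa'^2}{4\cos^2X(x)}-\Big(\frac12-\lambda x\Big)^2\right]dx.
\end{align*}
Terms with a zero coefficient are omitted, and $W=+\infty$ outside $\mathcal C$. Both functionals are convex. For $W$, this is seen by integrating over $x<y$ and factoring the kernel as in $w$.

Recall that $f_N$ $\Gamma$-converges to $f$ if $\liminf f_N(X_N)\ge f(X)$ whenever $X_N\to X$, and if every $X$ has a recovery sequence, that is, one along which $f_N(X_N)\to f(X)$.

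\begin{lem}\label{Gamma}
The functional $W$ is finite on a dense subset of $\mathcal C$, and $W_N$ $\Gamma$-converges to $W$. Moreover, if $\partial W$ denotes the subdifferential and $\min\emptyset=+\infty$, then
\begin{equation*}
\Phi(X)=\min\{\|g\|^2:\ g\in\partial W(X)\},\qquad X\in\mathcal C.
\end{equation*}
\end{lem}
\begin{proof}
Put $X^*(x)=\pi/8+\pi x/4$ and $X^\epsilon=(1-\epsilon)X+\epsilon X^*$. This function stays away from $0$ and $\pi/2$ and its difference quotients are at least $\epsilon\pi/4$, so $W(X^\epsilon)<\infty$. The lower bound for $W_N$ follows by truncating the nonnegative kernels and using monotone convergence. Jensen's inequality on each pair of distinct cells gives
\begin{equation*}
\limsup W_N(\Pi_NX^\epsilon)\le W(X^\epsilon)\le(1-\epsilon)W(X)+\epsilon W(X^*),
\end{equation*}
and a diagonal argument provides a recovery sequence.

For the last assertion we compute the $\Gamma$-limit of $\|\nabla W_N\|^2$ in two ways. Suppose that $X_N\to X$ and $\nabla W_N(X_N)\to g$ weakly. Passing to the limit in
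\begin{equation*}
W_N(Z_N)\ge W_N(X_N)+\langle\nabla W_N(X_N),Z_N-X_N\rangle
\end{equation*}
along recovery sequences $Z_N$ shows that $g\in\partial W(X)$. Conversely, given $g\in\partial W(X)$, let $X_N$ minimize $W_N(Z)+\frac12\|Z-X-g\|^2$. The limiting problem has the unique minimizer $X$. Therefore $X_N\to X$ and $\nabla W_N(X_N)=\Pi_N(X+g)-X_N\to g$. The $\Gamma$-limit is thus $\min\|g\|^2$.

On the other hand, $16N^2p\,\|\nabla W_N\|^2=\sum_i(\partial_i\log w)^2$ equals
\begin{equation}\label{Cal}
8\sum_{i<j}\sum_\pm\frac1{\sin^2(\theta_j\pm\theta_i)}+\sum_i\left[\frac{(2d+1)^2}{\sin^2\theta_i}+\frac{(2d'+1)^2}{\cos^2\theta_i}-(2N+2-4i)^2\right].
\end{equation}
This is the Calogero--Sutherland identity of type $BC$ (\cite{OP}). Indeed, in the variables $\cos^2\theta_i$ the cross terms add up to first divided differences of an affine function and second divided differences of a quadratic one, hence to a constant. The constant is found by letting $1\ll\Im\theta_1\ll\dots\ll\Im\theta_p$.

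Let $\theta\to X$, let $m\ge1$, and let $x<y$ be continuity points of $X$. By Jensen's inequality,
\begin{equation*}
\liminf\frac1{p^3}\sum_{px\le i\le py-m}\frac1{(\theta_{i+m}-\theta_i)^2}\ge\frac{(y-x)^3}{m^2(X(y)-X(x))^2}.
\end{equation*}
Sum over the intervals of finer and finer partitions, use Fatou's lemma, and then sum over $m$. This gives $\liminf p^{-3}\sum_{i<j}(\theta_j-\theta_i)^{-2}\ge\frac{\pi^2}6\int X'^{-2}$. By \eqref{Cal} we get $\liminf\|\nabla W_N(\theta)\|^2\ge\Phi(X)$.

For the converse, convexity allows us to replace $X$ by $X^\epsilon$. Take $\theta_i=X(x_i)$ with $x_i=(i-\frac12)/p$. Then
\begin{equation*}
(\theta_{i+m}-\theta_i)^{-2}\le(p/m)^3\int_{x_i}^{x_{i+m}}X'^{-2},
\end{equation*}
whence $p^{-3}\sum_{i<j}(\theta_j-\theta_i)^{-2}\le\frac{\pi^2}6\int X'^{-2}$. What remains of the first sum in \eqref{Cal} is $O(p^2)$, and the second sum is a Riemann sum. So the $\Gamma$-limit is $\Phi$.
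\end{proof}

\subsection{The controlled flow}
Fix $t>0$ and call control an element $b$ of $L^2([0,t],\mathcal H)$. We use the following facts about convex lower semicontinuous functions on a Hilbert space (\cite{Bre}, Chapter III). For each $X\in\mathcal C$ there is a unique continuous path $\gamma=\Psi(X,b)$, locally absolutely continuous on $(0,t]$, such that $\gamma_0=X$ and $b-\dot\gamma\in\partial W(\gamma)$ almost everywhere. Among continuous paths from $X$, it is characterized by the inequalities
\begin{equation}\label{EVI}
\frac12\|\gamma_s-Z\|^2-\frac12\|\gamma_r-Z\|^2+\int_r^sW(\gamma)\le(s-r)W(Z)+\int_r^s\langle b,\gamma-Z\rangle,\qquad r<s,\ Z\in\mathcal C.
\end{equation}
If $W(X)<\infty$, then $\dot\gamma$ is square integrable. Finally, for any absolutely continuous path with square integrable $\dot\gamma$ and any square integrable selection $g\in\partial W(\gamma)$, the function $W(\gamma)$ is finite and
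\begin{equation}\label{Chain}
W(\gamma_t)-W(\gamma_0)=\int_0^t\langle g,\dot\gamma\rangle .
\end{equation}
The same facts hold for $W_N$ in $\mathcal H_N$, and we write $\Psi_N$ for its flow.

\begin{lem}\label{Stab}
Let $X_N\to X$, with $X_N$ in the closed alcove, and let $\mathcal H_N$-valued controls $b_N$ converge weakly to $b$. Then $\Psi_N(X_N,b_N)\to\Psi(X,b)$ uniformly on $[0,t]$. Likewise, $\Psi(X,\cdot)$ maps weakly convergent sequences to uniformly convergent ones.
\end{lem}
\begin{proof}
Write $\gamma^N=\Psi_N(X_N,b_N)$ and let $\epsilon>0$. By Lemma \ref{Gamma} and compactness, there is $C_\epsilon$ such that, for large $N$, each point of $\mathcal C$ lies within $\epsilon$ of some $Z$ with $W_N(Z)\le C_\epsilon$. Choose such a $Z$ near $\gamma^N_r$. Then \eqref{EVI} gives
\begin{equation*}
\|\gamma^N_s-Z\|^2\le\epsilon^2+2C_\epsilon(s-r)+\pi\sqrt{s-r}\,\|b_N\|_{L^2}.
\end{equation*}
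The paths are therefore equicontinuous, with values in a compact set. Any limit point satisfies \eqref{EVI} for $W$ and $b$, by Fatou's lemma and the use of a recovery sequence for $Z$. The proof of the second assertion is the same.
\end{proof}

\section{Large deviations and the heat kernel}
For $X\in\mathcal C$ and a continuous path $\gamma:[0,t]\to\mathcal C$, set
\begin{equation*}
I_X(\gamma):=\inf\left\{\frac12\int_0^t\|b\|^2:\ \Psi(X,b)=\gamma\right\},\qquad
S_t(\gamma):=\frac12\int_0^t\left(\|\dot\gamma_s\|^2+\Phi(\gamma_s)\right)ds,
\end{equation*}
with $S_t(\gamma)=+\infty$ if $\gamma$ is not absolutely continuous.

\begin{thrm}\label{LDP}
Suppose that $P_0$ is deterministic and that $\theta(0)\to X\in\mathcal C$. Then $(\theta(s))_{0\le s\le t}$ satisfies a large deviation principle in $C([0,t],\mathcal C)$, with speed $\beta$ and good rate function $I_X$. If $W(X)<\infty$ and $\gamma_0=X$, then
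\begin{equation}\label{Action}
I_X(\gamma)=S_t(\gamma)+W(\gamma_t)-W(X).
\end{equation}
\end{thrm}
\begin{proof}
The level sets of $I_X$ are compact by Lemma \ref{Stab}. Let $\mathbb Q$ be a probability of finite relative entropy with respect to the underlying Wiener measure $\mathbb P$. By F\"ollmer's form of Girsanov's theorem (\cite{Fol}), there is an adapted $\mathcal H_N$-valued control $b$ such that $\widetilde B=B-\sqrt{2N}\int b$ is a Brownian motion under $\mathbb Q$ and
\begin{equation}\label{Ent}
\frac\beta2\,\mathbb E_{\mathbb Q}\int_0^t\|b\|^2\le\operatorname{Ent}(\mathbb Q|\mathbb P).
\end{equation}
The path $\eta=\Psi_N(\theta(0),b)$ is adapted, and for $s>0$,
\begin{equation*}
d(\theta-\eta)=-[\nabla W_N(\theta)-\nabla W_N(\eta)]\,ds+d\widetilde B/\sqrt{2N}.
\end{equation*}
Apply It\^o's formula on $[\delta,s]$ and let $\delta\to0$. Since $\nabla W_N$ is monotone, $\|\theta(s)-\eta_s\|^2$ is at most $s/(2N)$ plus a martingale whose bracket is bounded by $\pi^2t/\beta$. Doob's inequality yields
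\begin{equation}\label{Close}
\mathbb E_{\mathbb Q}\sup_{s\le t}\|\theta(s)-\eta_s\|^2\le\frac t{2N}+2\pi\sqrt{\frac t\beta}.
\end{equation}

Let $\mathcal B$ be a closed set with $\mathbb P(\theta\in\mathcal B)\ge e^{-\beta c}$ along a subsequence, and let $c'>c>0$. Take $\mathbb Q=\mathbb P(\,\cdot\,|\,\theta\in\mathcal B)$. By \eqref{Ent}, the event $\{\frac12\int\|b\|^2\le c'\}$ has $\mathbb Q$-probability at least $1-c/c'$. By \eqref{Close} we may pick a sample point in this event at which $\theta\in\mathcal B$ and $\sup\|\theta-\eta\|=o(1)$. The controls so obtained have a weak limit point $b$ with $\frac12\int\|b\|^2\le c'$, and $\Psi(X,b)\in\mathcal B$ by Lemma \ref{Stab}. Hence $\inf_{\mathcal B}I_X\le c$, which is the upper bound.

Now let $b$ be deterministic and let $\mathcal O$ be an open set containing $\Psi(X,b)$. Let $\mathbb Q$ be the Girsanov transform with control $\Pi_Nb$. Its entropy is at most $\frac\beta2\int\|b\|^2$, and $\mathbb Q(\theta\in\mathcal O)\to1$ by \eqref{Close} and Lemma \ref{Stab}. The lower bound follows from the entropy inequality
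\begin{equation*}
-\mathbb Q(\theta\in\mathcal O)\log\mathbb P(\theta\in\mathcal O)\le\operatorname{Ent}(\mathbb Q|\mathbb P)+\log2 .
\end{equation*}

Finally, suppose that $W(X)<\infty$. The controls producing $\gamma$ are then exactly the sums $\dot\gamma+g$, with $\dot\gamma$ and $g\in\partial W(\gamma)$ square integrable. Expand the square, use \eqref{Chain}, and minimize over $g$ with Lemma \ref{Gamma}. This gives \eqref{Action}.
\end{proof}

\begin{remark}
If $\gamma_s$ is the quantile function of a density $\rho_s$, then $\int(\gamma_s')^{-2}=\int\rho_s^3$. Thus $S_t$ is Matytsin's action for a fluid confined to $[0,\pi/2]$, with the additional potential $\kappa^2/\sin^2\theta+\kappa'^2/\cos^2\theta$, up to constants. The only zero of $I_X$ is $\Psi(X,0)$, which is therefore the angle distribution of the free Jacobi process.
\end{remark}

Choose orthonormal vectors $f_1,\dots,f_p$ in the range of $Q$ and $f'_1,\dots,f'_p$ in its kernel. Let $P(\theta)$ be the projection onto the span of the vectors $\cos\theta_i\,f_i+\sin\theta_i\,f_i'$. The transition density of the angles with respect to $\nu_N$ is the symmetric kernel
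\begin{equation*}
q_t(\theta,\theta')=\int h_t\big(P(\theta),gP(\theta')g^*\big)\,dg,
\end{equation*}
where $dg$ is the Haar probability on the unitaries commuting with $Q$. When $d'=0$ and $P$ has angles $\theta'$, it reduces to $q_t(0,\theta')=h_t(Q,P)$. Write $\overline W:=W-\min W$.

\begin{thrm}\label{Heat}
For every $t>0$ there is a symmetric Lipschitz function $L_t$ on $\mathcal C\times\mathcal C$ such that
\begin{equation*}
\beta^{-1}\log q_t(X_N,Y_N)\to L_t(X,Y)
\end{equation*}
for all sequences $X_N\to X$ and $Y_N\to Y$ in the closed alcoves. On the dense set where $W(X)$ and $W(Y)$ are finite,
\begin{equation}\label{Matytsin}
L_t(X,Y)=\overline W(X)+\overline W(Y)-\inf\{S_t(\gamma):\ \gamma_0=X,\ \gamma_t=Y\}.
\end{equation}
In particular, if $d'=0$ and the angles of $P$ converge to $Y$, then $N^{-2}\log h_t(Q,P)\to2\lambda L_t(0,Y)$.
\end{thrm}
\begin{proof}
The manifold $\Gr$ has nonnegative Ricci curvature, dimension at most $\beta$, and squared diameter $\pi^2\beta/4$. The Li--Yau inequality (\cite{LY}) therefore gives
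\begin{equation*}
h_t(P,P')\le2^{\beta/2}e^{\pi^2\beta/(8t)}\,h_{2t}(P,P'')
\end{equation*}
for any three points. Integrating over $P''$, and then over $P'$ with $t/2$ in place of $t$, we get $|\log h_t|\le C_t\beta$.

Hamilton's estimate (\cite{Hamil}) states that a solution $0<f_s\le M$ of the heat equation on such a manifold satisfies $s|\nabla\log f_s|^2\le2\log(M/f_s)$. Applied to $f_s=h_{t/2+s}(P,\cdot)$, it gives $|\nabla\log h_t|\le C_t'\sqrt\beta$. The distance between $P(\theta)$ and $P(\theta')$ is at most $\sqrt\beta\|\theta-\theta'\|$. It follows that the functions $\beta^{-1}\log q_t(\Pi_N\cdot,\Pi_N\cdot)$ are uniformly bounded and uniformly Lipschitz on $\mathcal C\times\mathcal C$.

Let $L$ be the uniform limit of a subsequence. The laws $\nu_N$ satisfy a large deviation principle with speed $\beta$ and rate $2\overline W$ (\cite{HP}). Hence, along the subsequence, $\theta(t)$ satisfies one with rate $2\overline W-L(X,\cdot)$ when $\theta(0)\to X$. By Theorem \ref{LDP} and the uniqueness of rate functions,
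\begin{equation*}
2\overline W(Y)-L(X,Y)=\inf\{I_X(\gamma):\ \gamma_t=Y\}.
\end{equation*}
This determines $L$ where $W(Y)<\infty$, and so everywhere. The whole sequence converges, and \eqref{Action} gives \eqref{Matytsin}.
\end{proof}

\begin{cor}\label{Convex}
For every $X\in\mathcal C$, the function $Z\mapsto\overline W(Z)-L_t(X,Z)-\|Z\|^2/(2t)$ is convex on $\mathcal C$.
\end{cor}
\begin{proof}
The quadratic form $\int_0^t\|\dot\gamma\|^2-\|\gamma_t-\gamma_0\|^2/t$ is nonnegative and $\Phi$ is convex. So $S_t(\gamma)-\|\gamma_t-\gamma_0\|^2/(2t)$ is convex, and its infimum over the paths from $X$ to $Z$ is convex in $Z$. By \eqref{Matytsin}, this proves the claim when $W(X)<\infty$. The general case follows from the continuity of $L_t$.
\end{proof}

\section{The free Jacobi bridge}
From now on $d'=0$, so that $Q\in\Gr$ and $\kappa=1-2\lambda$. We let $(P_s)_{0\le s\le t}$ be the Brownian bridge from $Q$ to a deterministic point of $\Gr$ whose angles $Y_N$ converge to some $Y\in\mathcal C$.

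\begin{prop}\label{Angles}
For $0<s<t$, the function $Z\mapsto2\overline W(Z)-L_s(0,Z)-L_{t-s}(Z,Y)$ has a unique minimizer $X_s$ in $\mathcal C$. The angles of $P_s$ satisfy
\begin{equation*}
\limsup\beta^{-1}\log\mathbb P\big(\|\theta(s)-X_s\|\ge\delta\big)\le-\frac{t\delta^2}{2s(t-s)},\qquad\delta>0 .
\end{equation*}
\end{prop}
\begin{proof}
The law of $\theta(s)$ has density $q_s(0,Z)q_{t-s}(Z,Y_N)/q_t(0,Y_N)$ with respect to $\nu_N$. By Theorem \ref{Heat}, it satisfies a large deviation principle whose rate is the function above plus $L_t(0,Y)$. By Corollary \ref{Convex}, this rate remains convex after subtracting $t\|Z\|^2/(2s(t-s))$. Both claims follow.
\end{proof}

The angles with $Q$ turn out to determine the limit of the whole process. We write $\tr$ for the normalized trace.

\begin{thrm}\label{Bridge}
There is a family of projections $(\mathsf p_s)_{0\le s\le t}$ in a tracial von Neumann algebra, whose joint distribution depends only on $(\kappa,t,Y)$, such that
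\begin{equation*}
\tr(P_{s_1}\cdots P_{s_n})\to\tau(\mathsf p_{s_1}\cdots\mathsf p_{s_n})\quad\text{in }L^2
\end{equation*}
for all $n\ge1$ and $s_1,\dots,s_n\in[0,t]$.
\end{thrm}
We call this family the free Jacobi bridge. For the proof, put $R_s:=2P_s-1$ and $M(s_1,\dots,s_n):=\tr(R_{s_1}\cdots R_{s_n})$.

\begin{lem}\label{MMeq}
Let $n\ge2$ and $\mathbf r\in[0,t]^n$, and let $\Xi$ be either $1$ or $\overline{M(\mathbf r)}$. Suppose that the coordinates of $\mathbf s\in(0,t)^n$ differ from one another and from those of $\mathbf r$. Then, up to an error of at most $4n/N^2$,
\begin{equation*}
(\partial_{s_1}+\partial_{s_n})\mathbb E[M(\mathbf s)\Xi]=\sum_{j=1}^{n-1}(\epsilon_{j+1}-\epsilon_j)\,\mathbb E[M(s_1,\dots,s_j)M(s_{j+1},\dots,s_n)\Xi],
\end{equation*}
where $\epsilon_j=\sgn(s_j-s_n)-\sgn(s_j-s_1)$ and $\sgn0=0$.
\end{lem}
\begin{proof}
Regard $R=2P-1$ as a matrix-valued function on $\Gr$. Let $E_{ab}$ be the matrix units and let $\mathcal L_{ab}$ be the complex vector field such that $\mathcal L_{ab}R=[E_{ab},R]$. The generator of Brownian motion is $\mathcal G=-\frac1{2N}\sum\mathcal L_{ab}\mathcal L_{ba}$, and it commutes with every $\mathcal L_{ab}$. Identify a function $f$ with the operator of multiplication by $f$, and write $f\bullet\mathcal L=\frac12(f\circ\mathcal L+\mathcal L\circ f)$. Entry by entry,
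\begin{equation*}
\mathcal G\circ R-R\circ\mathcal G=-\frac1N\sum_{a,b}[E_{ba},R]\bullet\mathcal L_{ab}.
\end{equation*}
We claim that $\sum_{a,b}(E_{ba}R+RE_{ba})\bullet\mathcal L_{ab}=0$. The first order part of its $(i,j)$ entry is the tangent vector $[RE_{ji}+E_{ji}R,R]$, which vanishes because $R^2=1$. The part of order zero is half of $\sum(E_{ba}[E_{ab},R]+[E_{ab},R]E_{ba})$, which vanishes too. Consequently
\begin{equation}\label{Comm}
\mathcal G\circ R-R\circ\mathcal G=\frac2N\sum_{a,b}(RE_{ba})\bullet\mathcal L_{ab}=-\frac2N\sum_{a,b}(E_{ba}R)\bullet\mathcal L_{ab}.
\end{equation}

For $0<t_1<\dots<t_m<t$, the expectation of $\prod f_i(P_{t_i})$ is the value at $Q$ of
\begin{equation*}
e^{t_1\mathcal G}f_1\,e^{(t_2-t_1)\mathcal G}f_2\cdots f_m\,h_{t-t_m}(\cdot,P_t),
\end{equation*}
divided by $h_t(Q,P_t)$. Differentiating in $t_i$ replaces $f_i$ by $\mathcal G\circ f_i-f_i\circ\mathcal G$. Expand $M(\mathbf s)\Xi$ in matrix entries, and use the first form of \eqref{Comm} at time $s_n$ and the second at time $s_1$. In both cases $E_{ba}$ appears between $R_{s_n}$ and $R_{s_1}$ in the trace.

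Now move $\mathcal L_{ab}$ to the right by Leibniz's rule. It acts on all later factors, and with weight $1/2$ on the factor at which it was inserted. The two terms in which it reaches the final heat kernel cancel. The factor $R_{s_j}$ is differentiated with total coefficient $\epsilon_j/N$. We have
\begin{equation*}
\frac1N\sum_{a,b}\tr(E_{ba}AE_{ab}A')=\tr A\,\tr A',\qquad\frac1N\sum_{a,b}\tr(E_{ba}A)\tr(E_{ab}A')=\frac{\tr(AA')}{N^2}.
\end{equation*}
By the second identity, the factors of $\Xi$ contribute at most $4n/N^2$. By the first, those of $M(\mathbf s)$ contribute $\sum_{j=1}^n\epsilon_j\mathbb E[(T_{j-1}-T_j)\Xi]$, where $T_j=M(s_1,\dots,s_j)M(s_{j+1},\dots,s_n)$. Since $T_0=T_n$ and $\epsilon_1=\epsilon_n$, a summation by parts ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Bridge}]
We show by induction on $n$ that $M(\mathbf r)$ converges in $L^2$ to a constant for each $\mathbf r\in[0,t]^n$. For $n=1$ it equals $-d/N$.

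Let $n\ge2$. By cyclicity of the trace, Lemma \ref{MMeq} applies to any two cyclically adjacent coordinates. It thus expresses through shorter words the derivative in any direction of a subspace $\mathcal V$. This subspace is $\mathbb R^n$ if $n$ is odd, and the hyperplane $\sum(-1)^iv_i=0$ if $n$ is even.

If $n$ is odd, put $\mathbf r^*=0$, so that $M(\mathbf r^*)=-d/N$. If $n$ is even, let $s=\frac2n\sum(-1)^ir_i\in[-t,t]$. Put $\mathbf r^*=(0,s,\dots,0,s)$ if $s\ge0$, and $\mathbf r^*=(|s|,0,\dots,|s|,0)$ otherwise. The eigenvalues of $R_0R_{|s|}$ are the $e^{\pm2i\theta_j(|s|)}$ together with $d$ ones, so that
\begin{equation*}
M(\mathbf r^*)=\frac dN+\frac2N\sum_{j=1}^p\cos\big(n\theta_j(|s|)\big).
\end{equation*}
This converges to a constant, by Proposition \ref{Angles} or, if $|s|\in\{0,t\}$, by assumption. In every case $\mathbf r-\mathbf r^*\in\mathcal V$.

We integrate Lemma \ref{MMeq} along the segment from $\mathbf r^*$ to $\mathbf r$. As this segment may lie in an excluded hyperplane, we approximate it by parallel segments in the open cube which meet those hyperplanes at finitely many points. The coefficients $\epsilon_j$ are bounded functions of the parameter along the segments and do not depend on $N$, so we may assume that they converge weakly. For fixed $N$, all the expectations involved are continuous on the closed cube.

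Passing to the limit, $\mathbb E[(M(\mathbf r)-M(\mathbf r^*))\Xi]$ is, up to $O(N^{-2})$, a finite sum of integrals of terms $\mathbb E[M'M''\Xi]$. Here $M',M''$ are traces of shorter words, and the weights are bounded and independent of $N$ and $\Xi$. The induction hypothesis and dominated convergence give a constant $\mu$, depending only on $(\kappa,t,Y,\mathbf r)$, such that $\mathbb E[(M(\mathbf r)-\mu)\Xi]\to0$ for both choices of $\Xi$. Hence $\mathbb E|M(\mathbf r)-\mu|^2\to0$.

The limits define a tracial state on the free product of copies of $\mathbb Z/2\mathbb Z$ indexed by $[0,t]$. The GNS construction provides the projections.
\end{proof}

\section{One projection: the loop}
In this section both endpoints are equal to $Q$.

\subsection{Special functions}
The space $L^2(\Gr)$ is a multiplicity-free sum of representations of the unitary group, indexed by $l=(l_1>\dots>l_p)$ with $l_i\in\frac{d+1}2+\mathbb Z_{\ge0}$. The shifted highest weight is the set of $N$ points
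\begin{equation*}
\Lambda_l=\{\pm l_1,\dots,\pm l_p\}\cup\left\{-\tfrac{d-1}2,-\tfrac{d-3}2,\dots,\tfrac{d-1}2\right\}.
\end{equation*}
By Weyl's formula, the dimension $\dim_l$ is proportional to the Vandermonde product of $\Lambda_l$. The generator acts as $-C_l$, where $C_l=N^{-1}\sum_i[l_i^2-(\frac{N+1}2-i)^2]$. With $x_i=\cos^2\theta_i$, the zonal function is (\cite{BK})
\begin{equation}\label{Zonal}
\Omega_l=\mathrm{const}\cdot\frac{\det(\mathcal P_{l_j}(x_i))}{\prod_{i<j}(x_i-x_j)(l_i^2-l_j^2)},\qquad
\mathcal P_\ell(x)={}_2F_1\left(\tfrac{d+1}2-\ell,\tfrac{d+1}2+\ell;d+1;1-x\right),
\end{equation}
where the constant does not depend on $l$. These functions are orthogonal, with squared norm $1/\dim_l$ and $\Omega_l(Q)=1$, and
\begin{equation}\label{Spec}
h_t(Q,\cdot)=\sum_l\dim_l\,e^{-tC_l}\Omega_l .
\end{equation}
For $d\ge1$, the recurrence relation of the Jacobi polynomials $\mathcal P_\ell$ reads
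\begin{equation}\label{Rec}
x\mathcal P_\ell=\chi(\ell)\mathcal P_{\ell+1}+[1-\chi(\ell)-\chi(-\ell)]\mathcal P_\ell+\chi(-\ell)\mathcal P_{\ell-1},\qquad\chi(\ell)=\frac{(\ell+\frac{d+1}2)^2}{2\ell(2\ell+1)}.
\end{equation}

Next, let $F=F(\varphi,k)$ and $E=E(\varphi,k)$ be the incomplete elliptic integrals of the first and second kinds. Put $k'=\sqrt{1-k^2}$ and $D=2E-k'^2F$. We denote by $\mathbf K,\mathbf E,\mathbf D$ the values of $F,E,D$ at $\varphi=\pi/2$, and set $\mathbf B=\mathbf E-k'^2\mathbf K>0$, so that $\mathbf D=\mathbf E+\mathbf B$. For $0<k<1$ and $0<\varphi\le\pi/2$, define
\begin{equation}\label{Param}
v=1/D,\qquad u=kv,\qquad c=u\sin\varphi,\qquad t=2FD .
\end{equation}
Let $\mathcal R(z)=\sqrt{(z^2-u^2)(z^2-v^2)}$, with cuts along $\pm[u,v]$ and $\mathcal R(z)\sim z^2$ at infinity. It is negative on $(-u,u)$. The substitution $r=u\sin\psi$ shows that \eqref{Param} parametrizes the solutions $0<c\le u<v$ of
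\begin{equation}\label{End}
\int_0^c\frac{2\,dr}{|\mathcal R(r)|}=t,\qquad\int_0^c\frac{u^2+v^2-2r^2}{|\mathcal R(r)|}\,dr=1 .
\end{equation}
Let $\sigma_{k,\varphi}$ be the even function equal to $1$ on $[0,c]$, to $0$ on $(c,u]\cup[v,\infty)$, and to
\begin{equation}\label{Dens}
\frac{2x}\pi|\mathcal R(x)|\int_0^c\frac{dr}{(x^2-r^2)|\mathcal R(r)|}
\end{equation}
on $(u,v)$. Its Cauchy transform is
\begin{equation}\label{Cauchy}
G(z)=tz-2z\mathcal R(z)\int_0^c\frac{dr}{(z^2-r^2)|\mathcal R(r)|}.
\end{equation}
Indeed, the right-hand side has the required jumps and at most logarithmic singularities, and it is equivalent to $1/z$ at infinity by \eqref{End}. In particular $\sigma_{k,\varphi}$ is a probability density. Note that $G$ is bounded near $[u,v]$ and that $\Re G(x\pm i0)=tx$ there.

On the line $\varphi=\pi/2$, the formulas $\partial_k\mathbf E=(\mathbf E-\mathbf K)/k$ and $\partial_k\mathbf K=\mathbf B/(kk'^2)$ give
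\begin{equation}\label{Der}
\partial_kD=\frac{\mathbf B}k,\quad\partial_kc=\frac{\mathbf E}{\mathbf D^2},\quad\partial_kt=\frac{4\mathbf E\mathbf B}{kk'^2},\qquad
\partial_\varphi D=k',\quad\partial_\varphi c=-\frac{kk'}{\mathbf D^2},\quad\partial_\varphi t=\frac{4\mathbf E}{k'}.
\end{equation}
Along this line $c$ increases from $0$ to $1/2$, while $t$ increases from $\pi^2/2$ to infinity. Hence \eqref{Crit} defines $t_\kappa$ unambiguously, as the value of $t$ at which $c=\kappa/2$.

Finally, consider the strictly convex functional
\begin{equation*}
\mathcal I_t(\sigma)=t\int x^2\sigma(x)\,dx-\iint\log|x-y|\,\sigma(x)\sigma(y)\,dx\,dy
\end{equation*}
on probability densities bounded by $1$ and of finite variance. We shall use the solution of Douglas and Kazakov (\cite{DK}, \cite{LM}, \cite{LW}; see also \cite{DN}, where the area is $T=2t$). The minimizer is a semicircle density if $t\le\pi^2/2$. Otherwise it is $\sigma_{k,\pi/2}$, where $t=2\mathbf K\mathbf D$.

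\subsection{The phase transition}
Let $\mathcal A_\kappa$ be the set of even probability densities of finite variance which are bounded by $1$ and equal to $1$ on $(-\kappa/2,\kappa/2)$.

\begin{lem}\label{Equi}
Let $0<\kappa<1$. The functional $\mathcal I_t$ has a unique minimizer $\sigma$ in $\mathcal A_\kappa$. It is $\sigma_{k,\varphi}$, where $(k,\varphi)$ is determined by $2FD=t$ together with
\begin{equation*}
\varphi<\pi/2\ \text{ and }\ c=\kappa/2\quad\text{if }t<t_\kappa,\qquad\qquad\varphi=\pi/2\quad\text{if }t\ge t_\kappa .
\end{equation*}
The parameters are continuous in $t$ and analytic for $t\ne t_\kappa$. If $t<t_\kappa$, then $\max_{[u,v]}\sigma<1$.
\end{lem}
\begin{proof}
If $t\ge t_\kappa$, the Douglas--Kazakov density belongs to $\mathcal A_\kappa$, so it is the minimizer.

Otherwise fix $c=\kappa/2$. The second integrand in \eqref{End} is $\omega+1/\omega$, where $\omega^2=(v^2-r^2)/(u^2-r^2)>1$. So the integral decreases in $u$, and it increases in $v$ from $\kappa<1$ to infinity. The second equation therefore defines $v$ as a continuous increasing function of $u\ge c$, analytic for $u>c$. The first then makes $t$ decrease from $t_\kappa$ to $0$, with a negative derivative for $u>c$. This determines the parameters and gives their regularity.

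For $c=u$, the expression \eqref{Dens} is invariant under dilations of $(x,u,v)$, and every ratio $u/v$ occurs in a Douglas--Kazakov density. It is thus at most $1$. For $c<u$ it is strictly smaller, and it is continuous on $[u,v]$ and vanishes at both ends. Hence $\max_{[u,v]}\sigma<1$ and $\sigma\in\mathcal A_\kappa$.

Let $V(x)=tx^2-2\int\log|x-y|\sigma(y)\,dy$. By \eqref{Cauchy}, $V'(x)=2(tx-\Re G(x))$ is negative on $(c,u)$, zero on $(u,v)$ and positive on $(v,\infty)$. It follows that $\int V(\sigma'-\sigma)\ge0$ for every $\sigma'\in\mathcal A_\kappa$, and strict convexity concludes the proof.
\end{proof}

\begin{thrm}\label{Trans}
For $0\le\kappa<1$ and $t>0$,
\begin{equation*}
\mathcal F_\kappa(t):=\lim\frac1{N^2}\log h_t(Q,Q)=\frac34+\frac t{24}-\frac12\min_{\mathcal A_\kappa}\mathcal I_t .
\end{equation*}
If $\kappa>0$, then $\mathcal F_\kappa<\mathcal F_0$ on $(0,t_\kappa)$ and $\mathcal F_\kappa=\mathcal F_0$ on $[t_\kappa,\infty)$. In that case $\mathcal F_\kappa$ is analytic for $t\neq t_\kappa$ and of class $C^2$ on $(0,\infty)$, with $\mathcal F_\kappa''=(v^2-u^2)^2/16$. With $k$ given by \eqref{Crit},
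\begin{equation}\label{Jump}
\mathcal F_\kappa'''(t_\kappa+)-\mathcal F_\kappa'''(t_\kappa-)=-\frac{k^2k'^4}{16\,\mathbf B\,\mathbf D^5}<0 .
\end{equation}
\end{thrm}
\begin{proof}
We proceed in three steps. The first one is Laplace's method for the probability
\begin{equation*}
\mathbb M(l)=\dim_l\,e^{-tC_l}/h_t(Q,Q).
\end{equation*}
Suppose that $l_1=\ell\ge N$, and move this particle to the first vacant site $\ell'$, which is at most $N/2$. The pair $\pm\ell$ contributes $2\ell\prod(\ell-y)^2\le(2\ell)^{2N}$ to the Vandermonde product, where $y$ runs over the other points of $\Lambda_l$. The pair $\pm\ell'$ contributes at least $(\lfloor N/2-1\rfloor!)^4\ge(N/C)^{2N}$. Since the move is at most $p$ to one,
\begin{equation}\label{Tail}
\mathbb M(l_1=\ell)\le p\,(2C\ell/N)^{2N}e^{-t(\ell^2-N^2)/N}.
\end{equation}
We may therefore assume that $l_1\le AN$ for a large constant $A$, which leaves $e^{O(N)}$ terms.

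Let $\sigma_l$ be the indicator of the union of the intervals of length $1/N$ centered at the points of $\Lambda_l/N$. The mean of $\log|x-y|$ over two unit intervals whose centers are $m\ge1$ apart is $\log m+O(m^{-2})$. The trivial representation corresponds to the indicator of $[-\frac12,\frac12]$, where $\mathcal I_t$ equals $3/2+t/12$. Hence
\begin{equation*}
\log(\dim_l\,e^{-tC_l})=\frac{N^2}2\left[\frac32+\frac t{12}-\mathcal I_t(\sigma_l)\right]+O(N).
\end{equation*}
The functional $\mathcal I_t$ is weakly continuous on densities bounded by $1$ with support in a fixed compact set. The limit points of sequences $\sigma_l$ belong to $\mathcal A_\kappa$, and the minimizer is such a limit if $A$ is large. This proves the formula for $\mathcal F_\kappa$. It also shows that $\sigma_l\to\sigma$ weakly, in $\mathbb M$-probability.

Let now $\kappa>0$. For $t\ge t_\kappa$ the minimizers in $\mathcal A_\kappa$ and $\mathcal A_0$ coincide. For $t<t_\kappa$ they differ, since only the second has a connected support. This gives the comparison with $\mathcal F_0$.

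In the second step we compute $\mathcal F_\kappa''$. The minimum of $\mathcal I_t$ is a concave function of $t$, with the continuous supergradient $m_2=\int x^2\sigma$. Thus $\mathcal F_\kappa'=1/24-m_2/2$. Regard $m_2$ as a function of $(k,\varphi)$ with $\varphi<\pi/2$, and denote by a dot the derivative in any direction. By \eqref{Cauchy}, $\mathcal R\,(\dot G-\dot tz)$ is holomorphic off $[-c,c]$. Near this interval $G-\log\frac{z+c}{z-c}$ is holomorphic, and at infinity $\dot G=\dot m_2z^{-3}+O(z^{-5})$. Liouville's theorem gives
\begin{equation*}
\mathcal R(z)\dot G(z)=\dot t\,z\left[\mathcal R(z)-z^2+\frac{u^2+v^2}2\right]+\dot c\,\frac{2z\mathcal R(c)}{z^2-c^2}.
\end{equation*}
Comparing the coefficients of $1/z$, we obtain
\begin{equation}\label{dm}
dm_2=-\frac{(v^2-u^2)^2}8\,dt-2uv\cos\varphi\sqrt{1-k^2\sin^2\varphi}\;dc .
\end{equation}
The substitution $r=u\sin\psi$ in the expansion of \eqref{Cauchy} at infinity shows that $m_2$ extends analytically across $\varphi=\pi/2$, as do $u,v,c,t$. So \eqref{dm} remains valid on that line. Its last term vanishes in both phases, because $dc=0$ in one and $\cos\varphi=0$ in the other. Therefore
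\begin{equation*}
\mathcal F_\kappa''=\frac{(v^2-u^2)^2}{16}=\frac{k'^4}{16D^4},
\end{equation*}
which is continuous in $t$ and analytic for $t\ne t_\kappa$.

In the last step we differentiate once more at the critical point, using \eqref{Der}. For $t>t_\kappa$ the parameters move in the direction $(\dot k,\dot\varphi)=(1,0)$, and
\begin{equation*}
\frac d{dt}\log\frac{k'}D\,\Big|_{t_\kappa+}=-\frac{k^2\mathbf E+\mathbf B}{4\mathbf E\mathbf B\mathbf D}.
\end{equation*}
For $t<t_\kappa$ they follow the analytic curve $c=\kappa/2$, whose tangent is $(\dot k,\dot\varphi)=(kk',\mathbf E)$. In that direction $\dot t=4\mathbf E\mathbf D/k'$, and the derivative of $\log(k'/D)$ is $-1/k'$. Hence
\begin{equation*}
\frac d{dt}\log\frac{k'}D\,\Big|_{t_\kappa-}=-\frac1{4\mathbf E\mathbf D}.
\end{equation*}
The difference is $-k^2/(4\mathbf B\mathbf D)$. Multiplying it by $4\mathcal F_\kappa''$ gives \eqref{Jump}.
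\end{proof}

\begin{remark}
The function $\mathcal F_0(t)$ is half the Yang--Mills free energy of a sphere of area $2t$. As $\kappa\to0$, the jump \eqref{Jump} tends to $-8/\pi^6$, in agreement with \cite{DK} and \cite{LM}. For $\kappa>0$, nothing happens at the Douglas--Kazakov time $\pi^2/2$.
\end{remark}

\subsection{An integral representation}
Let $0<\kappa<1$, and let $\sigma$ and $G$ be as in Lemma \ref{Equi} and \eqref{Cauchy}. The jump of $G$ across $(-\kappa/2,\kappa/2)$ is $-2i\pi$, so that
\begin{equation*}
\xi_s(z):=e^{2sz-G(z)}
\end{equation*}
extends holomorphically, without zeros, across this interval. Let $\Gamma$ be a positively oriented loop around $[\kappa/2,v]$ in the right half-plane. The residue computation below is modelled on the one for Wilson loops on the sphere (\cite{Bou}, \cite{DaK}, \cite{DN}).

\begin{thrm}\label{Mom}
For the loop of length $t$, for $0<\kappa<1$, $0<s<t$ and $n\ge1$,
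\begin{align*}
4^n\,\tau[(\mathsf p_0\mathsf p_s\mathsf p_0)^n]={}&\binom{2n}n\int_{\kappa/2}^v\Big(1-\frac{\kappa^2}{4x^2}\Big)^n\sigma(x)\,dx\\
&+\sum_{0<|m|\le n}\binom{2n}{n+m}\frac1{2i\pi m}\oint_\Gamma\Big(1-\frac{\kappa^2}{4z^2}\Big)^n\frac{dz}{\xi_s(z)^m}.
\end{align*}
\end{thrm}
\begin{proof}
By Theorem \ref{Bridge}, it suffices to find the limit of $N^{-1}\mathbb Ef(P_s)$, where $f=\sum x_i^n$. Iterating \eqref{Rec} gives, for large $N$, $x^n\mathcal P_\ell=\sum_{|m|\le n}\chi_m(\ell)\mathcal P_{\ell+m}$. The $\chi_m$ are rational functions with poles in $[-n,n]$, and $\chi_m(\ell)=0$ if $\ell$ is an admissible index and $\ell+m$ is not. Since $\chi(\pm Nz)\to(z\pm\kappa/2)^2/(4z^2)$, we have
\begin{equation}\label{Sym}
\chi_m(Nz)\to\binom{2n}{n+m}\frac{(z+\kappa/2)^{n+m}(z-\kappa/2)^{n-m}}{(2z)^{2n}}
\end{equation}
uniformly on $\{\Re z\ge\kappa/4\}$.

Multiplication by $f$ acts on one column of the determinant in \eqref{Zonal} at a time. The law of $P_s$ has density $h_s(Q,\cdot)h_{t-s}(Q,\cdot)/h_t(Q,Q)$. Hence \eqref{Spec} and orthogonality give
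\begin{equation*}
\mathbb Ef(P_s)=\sum_l\mathbb M(l)\sum_{|m|\le n}\sum_{j=1}^p\chi_m(l_j)\,e^{-sm(2l_j+m)/N}\prod_{i\ne j}\frac{(l_j+m)^2-l_i^2}{l_j^2-l_i^2}.
\end{equation*}
The term $m=0$ produces the first integral, because $\sigma_l\to\sigma$. For $m\ne0$, the sum over $j$ is the sum of the residues at $l_1,\dots,l_p$ of
\begin{equation*}
g_m(\zeta)=\frac{2\zeta\,\chi_m(\zeta)}{m(2\zeta+m)}\,e^{-sm(2\zeta+m)/N}\prod_{i=1}^p\frac{(\zeta+m)^2-l_i^2}{\zeta^2-l_i^2}.
\end{equation*}
After division by $N$ it equals $(2i\pi)^{-1}\oint g_m(Nz)\,dz$, over the rectangle with sides $\Im z=\pm1$, $\Re z=\kappa/4$ and $\Re z=1+\max(A,l_1/N)$.

This rectangle stays at a positive distance from the points $\pm l_i/N$. So the product in $g_m(Nz)$ is bounded on it, and the integral is $O(e^{Cl_1/N})$. By \eqref{Tail}, the event $\{l_1>AN\}$ is negligible. On its complement the product converges uniformly, in probability, to
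\begin{equation*}
\exp\left(m\int_{|x|>\kappa/2}\frac{\sigma(x)\,dx}{z-x}\right)=e^{mG(z)}\left(\frac{z-\kappa/2}{z+\kappa/2}\right)^m .
\end{equation*}
Together with \eqref{Sym}, this proves the formula.
\end{proof}

\begin{remark}
With $a=2z$, the integrands are the terms of the binomial expansion of $\phi^{-n}$, where $\phi$ is the map \eqref{Flow} with $\xi_s$ in place of $\xi$. As $t\to\infty$, the density $\sigma$ tends to the indicator of $[-\frac12,\frac12]$ and $\xi_s$ tends to $\frac{a-1}{a+1}e^{sa}$. The integrals then become residues at $a=1$, of the kind evaluated in \cite{Dem15} with Laguerre polynomials.
\end{remark}

At the midpoint, the formula gives a version for rank $\lambda<1/2$ of the duality of Gross and Matytsin (\cite{GM}).

\begin{cor}\label{Mid}
Let $0<\kappa<1$. For the loop of length $t$, the spectral distribution of $\mathsf p_0\mathsf p_{t/2}\mathsf p_0$ in the algebra compressed by $\mathsf p_0$ is the image of the uniform probability on $\{(x,y):\ x>\kappa/2,\ 0<y<\sigma(x)\}$ under the map
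\begin{equation*}
(x,y)\mapsto\Big(1-\frac{\kappa^2}{4x^2}\Big)\cos^2\frac{\pi y}2 .
\end{equation*}
This operator is invertible in the compressed algebra if and only if $t<t_\kappa$.
\end{cor}
\begin{proof}
Take $s=t/2$ in Theorem \ref{Mom}. The integrands are holomorphic inside $\Gamma$ off $[u,v]$, and bounded near that interval. Indeed $\sigma$ is constant, equal to $0$ or $1$, on $(\kappa/2,u)$, and a possible pole of order $m\le n$ at $\kappa/2$ is cancelled by the first factor. On $(u,v)$ we have $\xi_{t/2}(x\pm i0)=e^{\pm i\pi\sigma(x)}$. Collapsing the contour gives
\begin{equation*}
\frac1{2i\pi m}\oint_\Gamma\Big(1-\frac{\kappa^2}{4z^2}\Big)^n\frac{dz}{\xi_{t/2}(z)^m}=\int_{\kappa/2}^v\Big(1-\frac{\kappa^2}{4x^2}\Big)^n\int_0^{\sigma(x)}\cos(\pi my)\,dy\,dx .
\end{equation*}
The first assertion follows from $\sum_{|m|\le n}\binom{2n}{n+m}\cos(\pi my)=4^n\cos^{2n}(\pi y/2)$.

If $t<t_\kappa$, then $x\ge u>\kappa/2$ and $y\le\max_{[u,v]}\sigma<1$ on the domain, so the image stays away from $0$. If $t\ge t_\kappa$, then $\sigma>0$ on $(\kappa/2,v)$, so $0$ belongs to the support.
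\end{proof}

\section{Further developments}
The points of $\Gr$ having an angle equal to $\pi/2$ form the cut locus of $Q$. Corollary \ref{Mid} thus places the transition at the time when the limiting angle distribution of the midpoint reaches the cut locus. This is a statement about the limiting distribution, and we have not proved the convergence of the largest angle. For distinct endpoints, Proposition \ref{Angles} characterizes the bridge by a strictly convex problem, but we have no closed formula. It would be interesting to know whether contact with the cut locus still accounts for all the singularities of $t\mapsto L_t(0,Y)$.

Theorem \ref{LDP} concerns the angles with one fixed subspace. It does not give the large deviations of the joint distribution of the projections at several times, which is the setting of \cite{Ued}. Finally, the energies of the real and quaternionic Grassmannians have the same convexity, so we expect Sections 2 and 3 to adapt to them. The proof of Theorem \ref{Mom} would then need a substitute for the determinant \eqref{Zonal}.

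\end{document}
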